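# A Counting Proof of Convergence for Best-Action Value Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Grześ and Hoey stated that value iteration which updates only the best actions converges to the optimal state values from every optimistic initialisation. This paper proves their theorem by counting the table entries that lie above a threshold. (1) The proof covers finite discounted and stochastic shortest path (SSP) problems, both of their update rules, arbitrary tie-breaking, and every order that visits each state infinitely often. Its only external ingredient is that the optimal values are the unique solution of the Bellman equation. (2) For discounted problems, the same count gives a tight rate of convergence. (3) Their second theorem, that backward value iteration from monotone pessimistic values keeps its policy proper, is derived by classical arguments for SSP problems, and for other problems under conditions on loops and ties. With discounting and no additional condition, it can fail.**

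## I. Introduction and Motivation

We study planning in Markov decision processes (MDPs) with finitely many states and actions and a discount factor $0<\gamma\le 1$ [1]. The planner stores a table $Q$, with state values $V(x)=\max_a Q(x,a)$, and overwrites its entries using

$$Q(x,a)\leftarrow R_x(a)+\gamma\sum_{x'}T_{x,a}(x')V(x'), \tag{1}$$

where $R$ is the reward and $T$ the transition probability. Value iteration applies Equation 1 to every action of a state. A cheaper option is to apply it only to the actions whose stored values are currently highest.

Grześ and Hoey justified this option for monotone optimistic initial values in [2]. The main result of their later paper [3, Theorem 2], also announced in [4], is that optimism alone is enough. Their proof shows that the values stay above the optimal values $V^*$, and then argues by cases that updates of other actions can be postponed. It does not spell out why the values come down to $V^*$. This step needs an argument, because values can move in both directions and some entries may never be updated.

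The classical theory of asynchronous iteration [5], [6] does not apply directly, since it requires every entry to be updated infinitely often. Barto, Bradtke and Singh [7] meet a similar obstacle in real-time dynamic programming, and apply that theory to the part of the problem that is visited infinitely often. Strehl, Li and Littman [8] analyse greedy single-entry updates along trajectories in discounted problems. Their analysis starts from a constant table and accepts only updates that lower an entry by a set amount. Tian, Young and Sutton [9] update sampled actions, and require every action to have a positive probability of being sampled.

Our proof rests on one observation: *if any entry of a state is too high, then so is its best entry*. The updates therefore remove the entries that are too high, one after another. No asynchronous convergence theorem, restricted MDP or weighted norm is needed, and discounted and undiscounted problems are treated together.

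The other ingredients are known. Preservation of optimism is used in [3], [7], [8], and trapping the iterates under a decreasing sequence of bounds is the method of Bertsekas [5]. Refreshing only the largest of several stale upper bounds is also the idea behind Minoux's accelerated greedy algorithm [10]. We have not seen the counting step applied to these updates before.

Section II fixes the setting. Section III proves the main theorem, and Section IV reads off the rate. Section V treats the other new theorem of [3], on backward value iteration. Section VI concludes.

## II. Background

### A. The Bellman Equation

Goal states, if there are any, are absorbing and have reward and value zero. All functions and sums below range over the non-goal states, so $\sum_{x'}T_{x,a}(x')\le1$. Each state has at most $m$ actions. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

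Write $B_aV(x)$ for the right-hand side of Equation 1, and let $BV(x)=\max_aB_aV(x)$. These maps are continuous. Directly from their definition, for every constant $c\ge0$,

$$V\le W+c\quad\Longrightarrow\quad B_aV\le B_aW+\gamma c\ \text{ and }\ BV\le BW+\gamma c. \tag{2}$$

The case $c=0$ says that they preserve order.

A stationary policy is *proper* if it reaches a goal with probability one from every state. A problem is *discounted* if $\gamma<1$. It is an *SSP problem* if $\gamma=1$, some policy is proper, and the expected $n$-step reward of every improper policy tends to $-\infty$ from some state.

**Theorem 1** ([1, Ch. 6], [11]): In a finite discounted or SSP problem, $V^*$ is the unique real-valued solution of $V=BV$.

We need only the following consequence, which Section IV shows cannot be dropped.

**Assumption 1:** $V^*$ is a real-valued solution of $V=BV$, and no other solution $W$ satisfies $W\ge V^*$.

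### B. Initial Values and Updates

Let $Q^*(x,a)=B_aV^*(x)$. The terms in the next definition follow [3], [12].

**Definition 1:** The table $Q$ is *optimistic* if $Q\ge Q^*$. It is *monotone pessimistic* if $Q(x,a)\le B_aV(x)$ for all $x$ and $a$.

Initial state values $V^0\ge V^*$ give the optimistic table $Q(x,a)=V^0(x)$.

An action $a$ is *best* at $x$ if $Q(x,a)=V(x)$. A *backup* applies Equation 1 simultaneously to one or more actions of one state, and then recomputes $V$ at that state.

**Definition 2:** A *visit* to $x$ is a finite sequence of backups at $x$ which overwrites at least one action that was best when the sequence began.

Two rules are considered in [3]. **BAOnce** backs up one best action, or all of them, once. **BAO** makes repeated passes over the current best actions, until a pass changes every entry by less than a given $\epsilon>0$. A BAOnce update is clearly a visit. So is a BAO update, provided that it terminates, which we check in Proposition 1.

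## III. Convergence when Only Best Actions Are Updated

**Theorem 2:** Let Assumption 1 hold, as it does in every discounted or SSP problem, and let the initial table be optimistic. Under any sequence of visits in which every state occurs infinitely often, $V$ converges to $V^*$.

*Proof:* Let $V^0$ be the initial state values, and put

$$c=\|V^0-V^*\|,\qquad U_0=V^*+c,\qquad U_{k+1}=BU_k.$$

Equation 2 gives $V^*\le U_1\le U_0$, and hence $V^*\le U_{k+1}\le U_k$ for all $k$. So $U_k$ decreases to a fixed point of $B$, which is $V^*$ by Assumption 1.

Consider the condition

$$Q\ge Q^*\quad\text{and}\quad V\le U_k. \tag{$I_k$}$$

The initial table satisfies $(I_0)$. Under $(I_k)$ we have $V^*\le V\le U_k$, so every value that a backup writes satisfies

$$Q^*(x,a)\ \le\ B_aV(x)\ \le\ U_{k+1}(x)\ \le\ U_k(x). \tag{3}$$

Thus $(I_k)$, once true, stays true under all backups.

Suppose that $(I_k)$ holds, and call an entry $Q(x,a)$ *high* if it exceeds $U_{k+1}(x)$. By Equation 3, no backup writes a high entry. If $x$ has a high entry, then its best entries are high, so a visit to $x$ removes at least one. After $m$ further visits to each state, no high entry is left, and $(I_{k+1})$ holds.

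By induction, for every $k$ we have $V^*\le V\le U_k$ from some time on. Since $U_k\to V^*$, the theorem follows. ■

To apply the theorem to BAO, it remains to check that its inner loop ends. This point is taken for granted in [3].

**Proposition 1:** Under Assumption 1 and optimistic initialisation, every BAO update terminates.

*Proof:* Suppose that an update at $x$ runs forever. The only state value that changes is $v=V(x)$, and it stays bounded because all backups preserve $(I_0)$. A backup of action $a$ writes $f_a(v)$, where $f_a$ is a fixed non-decreasing affine function.

If a backup raises $v$ from $u$ to $w$, it writes $w=f_a(u)$ into some entry. While $v=w$, that entry can only be overwritten by $f_a(w)\ge w$. The next change of $v$, if there is one, is therefore another rise. So $v$ is eventually monotone, and it converges.

Consequently, every entry that is overwritten infinitely often converges, and the other entries are eventually constant. Some pass then changes every entry by less than $\epsilon$, a contradiction. ■

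Theorem 2 and Proposition 1 together give [3, Theorem 2] for BAOnce, for BAO with any $\epsilon>0$, and for any mixture of the two.

## IV. Performance Bounds and Their Tightness

The proof of Theorem 2 also says how long convergence takes. An *iteration* is a sequence of visits that includes every state.

**Corollary 1:** In a discounted problem with optimistic initialisation, after $n$ iterations,

$$0\le V-V^*\le\gamma^{\lfloor n/m\rfloor}\,\|V^0-V^*\|. \tag{4}$$

*Proof:* Condition $(I_k)$ holds after $km$ iterations, and $U_k\le V^*+\gamma^kc$ by Equation 2. ■

Suppose that every state has $m$ actions. Then $m$ iterations of single-action BAOnce evaluate Equation 1 exactly as often as one iteration of value iteration. Per evaluation, Equation 4 therefore matches the usual bound for value iteration.

The bound is attained. Take one state with $m$ self-loop actions of reward zero, so that $V^*=0$, and set every entry to $1$. After $n$ single-action updates, $V=\gamma^{\lfloor n/m\rfloor}$.

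Assumption 1 is also necessary, among problems in which $V^*$ is a real-valued solution of the Bellman equation. If $W\ge V^*$ is another solution, then $Q(x,a)=B_aW(x)$ is an optimistic table that no backup changes. Theorem 2 thus covers every such problem in which its conclusion is true for all optimistic initialisations.

Finally, the conclusion has to concern $V$ rather than the whole table. If two actions lead directly to the goal with rewards $1$ and $0$, the optimistic entries $(1,\tfrac12)$ are never changed by BAO or BAOnce.

## V. Proper Policies in Backward Value Iteration

Backward value iteration (BVI) [13] searches backwards from the goal along the current policy. At each state that it finds, it performs a *full backup*, that is, a backup of all actions. The policy $\pi$ is *greedy*: $\pi(x)$ is a best action of $x$, and it is reselected when $x$ is backed up. According to [3, Theorem 3], this policy remains proper if it is proper initially and the initial values are monotone pessimistic.

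Some restriction on the problem is needed. Let $\gamma=\tfrac12$, and take one state with an action *exit* to the goal, of reward $0$, and a self-loop *stay*, of reward $1$. The entries $(0,-1)$ are monotone pessimistic and select *exit*. One full backup gives $(0,1)$ and selects *stay*, which is improper.

A *loop* of a policy $\sigma$ is a recurrent class of non-goal states of its Markov chain. A policy is proper exactly when it has no loop. Call a loop *unprofitable* if its stationary distribution $\mu$ satisfies

$$\sum_x\mu(x)R_x(\sigma(x))\le(1-\gamma)\sum_x\mu(x)V^0(x). \tag{5}$$

For $\gamma=1$, this says that its mean reward is not positive. Equation 5 also holds whenever $V^0\ge0$ and rewards are received only on entering a goal. The discounted mountain car and pendulum domains of [3], initialised at zero, are of this kind.

The arguments below are classical, and we claim only their application here. Part 1 uses the properness argument of Bertsekas and Tsitsiklis [11]; see also the treatment of monotone bounds in [12]. Part 2 uses the averaging argument of Howard's policy improvement [14]. Neither depends on the order of the backups, so the case analysis in [3] of updated and not yet updated successors is unnecessary.

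**Theorem 3:** Start from a monotone pessimistic table and perform full backups in any order. The greedy policy is proper after every backup in each of the following cases:

1. The problem is an SSP problem.
2. Every loop of every policy is unprofitable, the initial greedy policy is proper, and a state keeps its action whenever that action is still best.

*Proof:* A backup of a monotone pessimistic table lowers no entry, so the new state values $V'$ satisfy $V'\ge V$. Every entry, whether overwritten or not, is then at most $B_aV(x)\le B_aV'(x)$. Hence the table stays monotone pessimistic, and at all times

$$V^0(x)\le V(x)\le B_{\pi(x)}V(x)\quad\text{for all }x. \tag{6}$$

(1) Iterating the second inequality $n$ times shows that the expected $n$-step reward of $\pi$ is at least $-2\|V\|$, from every state and for every $n$. In an SSP problem, such a policy is proper.

(2) Suppose that a backup at $x$ turns a proper policy $\pi$ into a policy $\sigma$ with a loop. The policies agree outside $x$, so the loop contains $x$ and $\sigma(x)\ne\pi(x)$. Let $V$ be the values just before this backup. Equation 6 and the rule for ties give $V(y)\le B_{\sigma(y)}V(y)$ for all $y$, with strict inequality at $x$. Averaging with the stationary distribution $\mu$ of the loop, for which $\mu(x)>0$, yields

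$$\sum_y\mu(y)R_y(\sigma(y))>(1-\gamma)\sum_y\mu(y)V(y).$$

Since $V\ge V^0$, this contradicts Equation 5. ■

In SSP problems, initial properness therefore need not be assumed. In Part 2, the rule for ties cannot be omitted. If *stay* has reward $0$ in the example above, its loop is unprofitable, but the first backup makes it tie with *exit*.

## VI. Conclusion

Best-action updates converge because a state has at most $m$ entries above the next bound, and each visit removes one until none remain. The results are:

- The main theorem of [3] has a short proof that applies to every finite MDP in which $V^*$ solves the Bellman equation and no other solution lies above it. This includes all discounted and SSP problems.
- In discounted problems with optimistic initial values, the error bound shrinks by a factor of $\gamma$ every $m$ iterations, and this is tight.
- From monotone pessimistic values, the policy of BVI stays proper in SSP problems, and in other problems under the conditions of Theorem 3. The backward order plays no part in the proof.

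## References

[1] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[2] M. Grześ and J. Hoey, "Efficient planning in R-max," in *Proc. of AAMAS*, 2011.

[3] M. Grześ and J. Hoey, "On the convergence of techniques that improve value iteration," in *Proc. of IJCNN*, 2013.

[4] M. Grześ and J. Hoey, "Analysis of methods for solving MDPs (extended abstract)," in *Proc. of AAMAS*, 2012.

[5] D. P. Bertsekas, "Distributed dynamic programming," *IEEE Transactions on Automatic Control*, vol. 27, no. 3, pp. 610–616, 1982.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[7] A. G. Barto, S. J. Bradtke, and S. P. Singh, "Learning to act using real-time dynamic programming," *Artificial Intelligence*, vol. 72, pp. 81–138, 1995.

[8] A. L. Strehl, L. Li, and M. L. Littman, "Incremental model-based learners with formal learning-time guarantees," in *Proc. of UAI*, 2006. arXiv:1206.6870.

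[9] T. Tian, K. Young, and R. S. Sutton, "Doubly-asynchronous value iteration: Making value iteration asynchronous in actions," in *Proc. of NeurIPS*, 2022. arXiv:2207.01613.

[10] M. Minoux, "Accelerated greedy algorithms for maximizing submodular set functions," in *Optimization Techniques*. Springer, 1978, pp. 234–243.

[11] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, no. 3, pp. 580–595, 1991.

[12] H. B. McMahan, M. Likhachev, and G. J. Gordon, "Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees," in *Proc. of ICML*, 2005, pp. 569–576.

[13] P. Dai and E. A. Hansen, "Prioritizing Bellman backups without a priority queue," in *Proc. of ICAPS*, 2007.

[14] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.
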